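\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact convergence rates of Douglas--Rachford splitting for projected solutions of quasi-variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider quasi-variational inequalities with a non-self constraint map in a Hilbert space. The operator is $\mu$-strongly monotone and $L$-Lipschitz, and the projection onto the constraint set is $l$-Lipschitz in the parameter. Ramazannejad proved linear convergence of a Douglas--Rachford algorithm under conditions that force $L/\mu<5/3$ and $l<1/16$. We show that the same algorithm converges linearly whenever $l<\mu/L$, that this range cannot be enlarged, and that its exact worst-case rate is the root of an explicit cubic. We then give a variant with two step sizes and prove that, in infinite dimension, it attains the exact optimal rate among all deterministic methods that access the constraint map through projections. The corresponding exact rates are also obtained for gradient operators.
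\end{abstract}

\section{Introduction}
Let $\HH$ be a real Hilbert space, $C\subseteq\HH$ a nonempty closed convex set, $T:\HH\to\HH$ an operator, and $\Phi:C\rightrightarrows\HH$ a map with nonempty closed convex values. We study the problem
\begin{equation}\label{QVI}
\text{find } (x^*,z^*) \text{ with } x^*=P_C(z^*),\quad z^*\in\Phi(x^*),\quad \ip{T(z^*)}{v-z^*}\ge0\quad\forall v\in\Phi(x^*).
\end{equation}
The point $x^*$ is a \emph{projected solution} in the sense of Aussel, Sultana and Vetrivel \cite{ASV}, and we call $(x^*,z^*)$ a \emph{solution pair}. The last two conditions in \eqref{QVI} say that $-T(z^*)$ is normal to $\Phi(x^*)$ at $z^*$. Hence, for any fixed $\xi>0$, the problem is equivalent to
\begin{equation}\label{FP}
x^*=P_C(z^*),\qquad z^*=P_{\Phi(x^*)}\big(z^*-\xi T(z^*)\big).
\end{equation}
If $\Phi$ takes its values in $C$, then $x^*=z^*$ and \eqref{QVI} is the usual quasi-variational inequality. If $\Phi\equiv C$, it is a variational inequality.

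Suppose that $T$ is $\mu$-strongly monotone and $L$-Lipschitz, and that $x\mapsto P_{\Phi(x)}(v)$ is $l$-Lipschitz for every $v$. Put $\gamma=L/\mu$. For the usual quasi-variational inequality, Noor and Oettli \cite{NO} obtained a unique solution when $l+\sqrt{1-\gamma^{-2}}<1$, a condition still used in the analysis of projection methods \cite{YJS}. Nesterov and Scrimali \cite{NS} weakened it to $l<1/\gamma$ and gave a method with two nested loops. Aussel, Jauny, Sultana and Valecha \cite[Theorem 2 and Corollary 3.1]{AJSV} extended both results to projected solutions in $\R^n$. Their method takes of the order of $\frac{\gamma}{1-l\gamma}\ln\frac{20\gamma}{1-l\gamma}$ inner steps per digit of accuracy and needs no resolvents. For translates of a fixed set, Wachsmuth \cite{Wac} studied sharp conditions for uniqueness and showed that $l<2\sqrt\gamma/(1+\gamma)$ suffices when $T$ is a gradient. For such constraint maps, a linearly convergent method that solves one variational inequality per iteration appears in \cite{JSS}.

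Adly and Le \cite{AL} applied Douglas--Rachford splitting to state-dependent inclusions, and Ramazannejad \cite{Ram} adapted their approach to \eqref{QVI}. With $q=\sqrt{(\gamma-1)/(\gamma+1)}$, the main result of \cite[Proposition 5 and Theorem 1]{Ram} is linear convergence with factor $\alpha+2q$, provided that
\begin{equation}\label{old}
2l\le\beta\le\alpha q,\qquad \alpha+2q<1
\end{equation}
for some weights $\alpha,\beta>0$. These conditions force $\gamma<5/3$ and $l<q(1-2q)/2\le1/16$.

We improve that theorem in two ways.
\begin{enumerate}
\item[(i)] The algorithm of \cite{Ram}, unchanged, converges for every $\gamma\ge1$ and every $l<1/\gamma$. Its worst-case factor is exactly the root $\delta\ge l$ of $\delta^2(\delta-l)=q^2(\delta+l)$, and it can diverge for every $l>1/\gamma$ (Theorems \ref{thm1} and \ref{thm3}).
\item[(ii)] A variant with two step sizes converges with an explicit factor $\rho$, and $\rho<\delta$ if $\gamma>1$. No deterministic method using $N$ projections onto values of $\Phi$ can guarantee, independently of the dimension, an error reduction better than $\rho^N$. This holds even if the method knows $T$ and $C$ completely (Theorems \ref{thm2} and \ref{thm4}).
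\end{enumerate}
For gradient operators, with different step sizes and a smaller $q$, the same statements hold up to the threshold $2\sqrt\gamma/(1+\gamma)$. As conditions for unique solvability, the two thresholds come from the works cited above. Our contribution is the convergence of splitting up to them and the exact rates.

Section 2 fixes the notation. Section 3 starts with the contraction estimates, and its subsections contain the convergence theorems, the matching lower bounds and a numerical comparison. Section 4 concludes, and the Appendix contains the algebra concerning the optimal step sizes.

\section{Preliminaries}
We use the following standard material, for which see \cite{BC}. When a quantity $v$ is computed from two different inputs, $\Delta v=v_1-v_2$ denotes the difference of the two values.
\begin{itemize}
\item For a nonempty closed convex set $K$ and $z\in K$, the \emph{normal cone} is $N_K(z)=\{n:\ip{n}{v-z}\le0\ \forall v\in K\}$; it is empty for $z\notin K$. The operator $N_K$ is monotone, the projection $P_K$ is nonexpansive, and $z=P_K(y)$ if and only if $y-z\in N_K(z)$.
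\item The operator $T$ is \emph{$\mu$-strongly monotone} if $\ip{\Delta u}{\Delta T(u)}\ge\mu\|\Delta u\|^2$, and \emph{$L$-Lipschitz} if $\|\Delta T(u)\|\le L\|\Delta u\|$, for all $u_1,u_2\in\HH$.
\item If such an operator is the gradient of a convex function, then
\begin{equation}\label{BH}
(\mu+L)\ip{\Delta u}{\Delta T(u)}\ge\mu L\|\Delta u\|^2+\|\Delta T(u)\|^2 .
\end{equation}
This is the Baillon--Haddad theorem \cite[Theorem 18.15]{BC} applied to $T-\mu I$; see also \cite[Theorem 2.1.12]{Nes}.
\item If $A:\HH\to\HH$ is monotone and continuous and $\lambda\ge0$, the \emph{resolvent} $J_{\lambda A}=(I+\lambda A)^{-1}$ is single-valued and defined on all of $\HH$. The \emph{reflected resolvent} $R_{\lambda A}=2J_{\lambda A}-I$ sends $u+\lambda A(u)$ to $u-\lambda A(u)$.
\end{itemize}

\section{Main results}
Our standing assumptions are those of \cite{Ram}.
\begin{enumerate}
\item[(A1)] $C$ is a nonempty closed convex subset of $\HH$.
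\item[(A2)] $\Phi$ has nonempty closed convex values on $C$.
\item[(A3)] $T$ is $\mu$-strongly monotone and $L$-Lipschitz on $\HH$, where $0<\mu\le L$.
\item[(A4)] $\|P_{\Phi(x_1)}(v)-P_{\Phi(x_2)}(v)\|\le l\|x_1-x_2\|$ for all $x_1,x_2\in C$ and $v\in\HH$, where $l>0$.
\end{enumerate}
We treat two cases at once, by means of constants $\Lambda>0$ and $c\in(0,1]$:
\[
\begin{array}{llll}
\text{(G)} & \text{general } T: & \Lambda=L, & c=1/\gamma;\\[2pt]
\text{(P)} & T \text{ the gradient of a convex function}: & \Lambda=\sqrt{\mu L}, & c=2\sqrt\gamma/(1+\gamma).
\end{array}
\]
Put $A=T/\Lambda$ and $q=\sqrt{(1-c)/(1+c)}$. By (A3) in case (G), and by \eqref{BH} in case (P),
\begin{equation}\label{sector}
2\ip{\Delta u}{\Delta A(u)}\ge c\big(\|\Delta u\|^2+\|\Delta A(u)\|^2\big).
\end{equation}
Expanding the squares shows that \eqref{sector} is the same as $(1+c)\|\Delta u-\Delta A(u)\|^2\le(1-c)\|\Delta u+\Delta A(u)\|^2$. Thus $R_A$ is $q$-Lipschitz, as is known from \cite{Gis,GB}.

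We first express (A4) as an approximate monotonicity of normal cones. The passage to the limit in the proof is the device used in \cite{NS} and \cite[Theorem 2]{AJSV} to compare the solutions of two variational inequalities.

\begin{proposition}\label{prop1}
Under (A2), condition (A4) holds if and only if
\begin{equation}\label{mono}
\ip{\Delta z}{\Delta n}\ge-l\,\|\Delta x\|\,\|\Delta n\|
\end{equation}
whenever $x_i\in C$ and $n_i\in N_{\Phi(x_i)}(z_i)$ for $i=1,2$.
\end{proposition}
\begin{proof}
Assume (A4) and let $t>0$. Put $p=P_{\Phi(x_2)}(z_1+tn_1)$ and $r=z_1-p$. Since $z_1=P_{\Phi(x_1)}(z_1+tn_1)$, we have $\|r\|\le l\|\Delta x\|$. Moreover $n_1+r/t\in N_{\Phi(x_2)}(p)$, so monotonicity of $N_{\Phi(x_2)}$ gives $\ip{\Delta z-r}{\Delta n+r/t}\ge0$. Hence
\[
\ip{\Delta z}{\Delta n}\ge-l\|\Delta x\|\big(\|\Delta n\|+\|\Delta z\|/t\big),
\]
and \eqref{mono} follows as $t\to\infty$. Conversely, apply \eqref{mono} to $z_i=P_{\Phi(x_i)}(v)$ and $n_i=v-z_i$. Then $\Delta n=-\Delta z$, so $\|\Delta z\|\le l\|\Delta x\|$.
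\end{proof}

Define $F:C\times\HH\to C\times\HH$ by
\[
F(x,y)=\big(P_C(z),\,R_A(2z-y)\big),\qquad\text{where } z=P_{\Phi(x)}(y).
\]
In case (G), this is one iteration of the algorithm of \cite{Ram}. The function $\varphi(t)=t^2(t-l)/(t+l)$ increases strictly from $0$ to $\infty$ on $[l,\infty)$, so there is exactly one $\delta\ge l$ with
\begin{equation}\label{cubic}
\delta^2(\delta-l)=q^2(\delta+l).
\end{equation}
Comparing $\varphi(1)=(1-l)/(1+l)$ with $q^2=(1-c)/(1+c)$, and using $\delta\ge l$ if $l>1$, we find that
\begin{equation}\label{sign}
\delta-1\ \text{ has the same sign as }\ l-c .
\end{equation}
We equip $\HH\times\HH$ with the Hilbert norm
\[
\|(x,y)\|_*^2=2l\delta^2\|x\|^2+(\delta+l)\|y\|^2 .
\]

\begin{proposition}\label{prop2}
The map $F$ is $\delta$-Lipschitz for $\|\cdot\|_*$. The assignment $(x^*,z^*)\mapsto(x^*,z^*-A(z^*))$ is a bijection from the solution pairs of \eqref{QVI} onto the fixed points of $F$.
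\end{proposition}
\begin{proof}
Given $(x,y)$, let $z=P_{\Phi(x)}(y)$, $n=y-z\in N_{\Phi(x)}(z)$ and $w=2z-y$. Then $y=z+n$ and $w=z-n$. For two inputs, Proposition \ref{prop1} yields
\begin{align*}
(\delta+l)\|\Delta y\|^2-(\delta-l)\|\Delta w\|^2-2l\|\Delta z\|^2
&=4\delta\ip{\Delta z}{\Delta n}+2l\|\Delta n\|^2\\
&\ge2l\big(\|\Delta n\|^2-2\delta\|\Delta x\|\|\Delta n\|\big)\\
&\ge-2l\delta^2\|\Delta x\|^2 .
\end{align*}
In other words,
\begin{equation}\label{energy}
2l\|\Delta z\|^2+(\delta-l)\|\Delta w\|^2\le\|(\Delta x,\Delta y)\|_*^2 .
\end{equation}
Since $P_C$ is nonexpansive and $R_A$ is $q$-Lipschitz, \eqref{cubic} gives
\[
\|\Delta F(x,y)\|_*^2\le2l\delta^2\|\Delta z\|^2+(\delta+l)q^2\|\Delta w\|^2
=\delta^2\big(2l\|\Delta z\|^2+(\delta-l)\|\Delta w\|^2\big).
\]
Together with \eqref{energy}, this proves the first claim.

For the second we argue as in \cite[Proposition 4]{Ram}. The equation $R_A(2z-y)=y$ is equivalent to $J_A(2z-y)=z$, that is, to $y=z-A(z)$. So $(x,y)$ is a fixed point exactly when $z=P_{\Phi(x)}(y)$ satisfies $x=P_C(z)$ and $y=z-A(z)$. Now apply \eqref{FP} with $\xi=1/\Lambda$.
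\end{proof}

\begin{remark}
The triangle inequality, which is the tool used in \cite{Ram}, gives $\|\Delta z\|\le l\|\Delta x\|+\|\Delta y\|$ and $\|\Delta w\|\le2l\|\Delta x\|+\|\Delta y\|$. The resulting matrix $\left(\begin{smallmatrix}l&1\\2ql&q\end{smallmatrix}\right)$ has spectral radius below $1$ only if $l<(1-q)/(1+q)$, which is about $c/2$ for small $c$. No choice of weights in those two estimates reaches the threshold $c$ when $c<1$. The gain in \eqref{energy} comes from bounding $\Delta z$ and $\Delta w$ jointly.
\end{remark}

Our second map uses different step sizes for the resolvent and for the projection. Let $\tau$ be the solution in $[0,1)$ of
\begin{equation}\label{quartic}
l^2\,\tau(c+\tau)^3=(1-c^2)(1-\tau^2)^2 .
\end{equation}
On $[0,1]$ the left side increases strictly from $0$, while the right side is nonincreasing and vanishes at $1$. So $\tau$ exists and is unique, and $\tau=0$ exactly when $c=1$. Set
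\begin{equation}\label{par}
\sigma=\frac{1+c\tau}{c+\tau},\qquad \rho=\frac{l\sqrt{1+c\tau}}{1-\tau^2},\qquad \theta=\frac{l}{\sigma-\tau}.
\end{equation}
The next proposition is proved in the Appendix.

\begin{proposition}\label{prop3}
We have $\tau<1\le\sigma$ and
\begin{equation}\label{ids}
\sigma-c=\theta^2\tau,\qquad 1-c\sigma=\theta^2\tau^2,\qquad \rho^2(c+\tau)=\theta^2\sigma,\qquad \rho^2(1+c\tau)=\theta^2\sigma^2 .
\end{equation}
If $l<c$, then $\rho\le\delta<1$, and $\rho=\delta$ only when $c=1$.
\end{proposition}

Define $G:\HH\to\HH$ by
\[
G(u)=J_{\tau A}\Big(z-\frac\tau\sigma(y-z)\Big),\qquad\text{where } x=P_C(u),\quad y=u-\sigma A(u),\quad z=P_{\Phi(x)}(y),
\]
and let $D(u_1,u_2)=\|\Delta u+\tau\Delta A(u)\|$. By (A3),
\begin{equation}\label{equiv}
(1+\tau\mu/\Lambda)\|\Delta u\|\le D(u_1,u_2)\le(1+\tau L/\Lambda)\|\Delta u\|,
\end{equation}
so $D$ is a complete metric on $\HH$. The ratio $\kappa=(\Lambda+\tau L)/(\Lambda+\tau\mu)$ of the two constants is at most $2$ in case (G) and at most $\sqrt\gamma$ in case (P).

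\begin{proposition}\label{prop4}
The map $G$ is $\rho$-Lipschitz for $D$. Moreover, $G(u)=u$ if and only if $(P_C(u),u)$ is a solution pair.
\end{proposition}
\begin{proof}
Put $n=(y-z)/\sigma\in N_{\Phi(x)}(z)$ and $u^+=G(u)$. Then
\begin{equation}\label{two}
u-\sigma A(u)=z+\sigma n,\qquad u^++\tau A(u^+)=z-\tau n .
\end{equation}
If $u^+=u$, these equations give $n=-A(u)$ and $z=u$, so $(x,u)$ is a solution pair. Conversely, if $(x,u)$ is a solution pair, then $z=u$ by \eqref{FP}. Hence $n=-A(u)$ and $u^+=u$.

Now take two inputs and write $t=A(u)$. By Proposition \ref{prop1} and $\|\Delta x\|\le\|\Delta u\|$,
\begin{align*}
\|\Delta z-\tau\Delta n\|^2-\|\Delta z+\sigma\Delta n\|^2
&=-(\sigma+\tau)\big(2\ip{\Delta z}{\Delta n}+(\sigma-\tau)\|\Delta n\|^2\big)\\
&\le(\sigma+\tau)\big(2l\|\Delta u\|\|\Delta n\|-(\sigma-\tau)\|\Delta n\|^2\big)\\
&\le\frac{\sigma+\tau}{\sigma-\tau}\,l^2\|\Delta u\|^2 .
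\end{align*}
In view of \eqref{two} and \eqref{par}, this reads
\begin{equation}\label{step}
D(u_1^+,u_2^+)^2\le\|\Delta u-\sigma\Delta t\|^2+\theta^2(\sigma^2-\tau^2)\|\Delta u\|^2 .
\end{equation}
Let $\lambda=\rho^2\tau+\sigma>0$. The second and fourth identities in \eqref{ids} give $\rho^2-1-\theta^2(\sigma^2-\tau^2)=-c\lambda$. The first and third give $\rho^2\tau^2-\sigma^2=-c\lambda$. Therefore $\rho^2\|\Delta u+\tau\Delta t\|^2$ minus the right side of \eqref{step} equals
\[
\lambda\big(2\ip{\Delta u}{\Delta t}-c\|\Delta u\|^2-c\|\Delta t\|^2\big),
\]
which is nonnegative by \eqref{sector}.
\end{proof}

\subsection{Algorithmic details}
Algorithm 1 iterates $F$. In case (G) it is Algorithm 1 of \cite{Ram}, with the same step size $1/L$; we omit the test that stops it at a fixed point. Algorithm 2 iterates $G$. It uses two step sizes, and it updates the parameter $x_k$ from the output of the resolvent instead of the output of the projection. For two fixed operators, unequal step sizes with matching reflection coefficients occur in the adaptive Douglas--Rachford method of Dao and Phan \cite{DP}.

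\begin{algorithm}[H]
\caption{Douglas--Rachford splitting for projected solutions \cite{Ram}}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in C$, $y_0\in\HH$, and $\xi=1/\Lambda$.
\FOR{$k=0,1,2,\dots$}
\STATE $z_{k+1}=P_{\Phi(x_k)}(y_k)$
\STATE $y_{k+1}=R_{\xi T}(2z_{k+1}-y_k)$
\STATE $x_{k+1}=P_C(z_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Splitting with two step sizes}
\begin{algorithmic}
\STATE \textbf{Input:} $u_0\in\HH$, $\xi=\tau/\Lambda$ and $\eta=\sigma/\Lambda$, with $\tau,\sigma$ from \eqref{quartic} and \eqref{par}.
\FOR{$k=0,1,2,\dots$}
\STATE $x_k=P_C(u_k)$ and $y_k=u_k-\eta T(u_k)$
\STATE $z_{k+1}=P_{\Phi(x_k)}(y_k)$
\STATE $u_{k+1}=J_{\xi T}\big(z_{k+1}-\frac{\xi}{\eta}(y_k-z_{k+1})\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

When $\xi>0$, the value $T(u_{k+1})$ can be read off from the resolvent step. Apart from the evaluation of $T(u_0)$, the two algorithms then have the same cost per iteration: one resolvent of $T$, one projection onto $C$ and one projection onto a value of $\Phi$.

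\begin{theorem}\label{thm1}
Assume (A1)--(A4) and $l<c$. Then \eqref{QVI} has exactly one solution pair $(x^*,z^*)$. With $y^*=z^*-T(z^*)/\Lambda$, the iterates of Algorithm 1 satisfy
\[
\sqrt{2l}\,\|z_{k+1}-z^*\|\le\|(x_k-x^*,y_k-y^*)\|_*\le\delta^k\,\|(x_0-x^*,y_0-y^*)\|_*\qquad(k\ge0).
\]
The factor $\delta$, defined by \eqref{cubic}, obeys
\begin{equation}\label{bounds}
\delta\le q+l\qquad\text{and}\qquad \tfrac45(c-l)\le1-\delta\le c-l .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{sign} and Proposition \ref{prop2}, $F$ is a $\delta$-contraction of the complete metric space $C\times\HH$. Banach's theorem gives the unique solution pair and the second inequality. The first inequality follows from \eqref{energy}.

For $t=q+l$ we have $t^2(t-l)-q^2(t+l)=ql^2\ge0$, so $\delta\le q+l$. Next let $\omega(t)=(t^2-q^2)/(t^2+q^2)$ and $\psi(t)=t\,\omega(t)$. Then $\psi(\delta)=l$ and $\psi(1)=c$. On $[\delta,1]$ we have $0\le\omega\le1$, so $\psi'=1+\omega-\omega^2\in[1,5/4]$. The mean value theorem completes the proof of \eqref{bounds}.
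\end{proof}

\begin{remark}
Whenever \eqref{old} holds, $\delta\le q+\alpha q/2\le\frac12(\alpha+2q)$. So in the range covered by \cite{Ram}, the new factor is at most half the old one.
\end{remark}

\begin{theorem}\label{thm2}
Assume (A1)--(A4) and $l<c$, and let $\rho$ be given by \eqref{quartic} and \eqref{par}. The iterates of Algorithm 2 satisfy
\[
D(u_k,z^*)\le\rho^kD(u_0,z^*),\qquad \|x_k-x^*\|\le\|u_k-z^*\|\le\kappa\rho^k\|u_0-z^*\|\qquad(k\ge0).
\]
Here $\rho\le\delta<1$, and $\rho<\delta$ if $\mu<L$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop4}, $z^*$ is a fixed point of $G$ and the first estimate holds. The second follows from \eqref{equiv} and the nonexpansiveness of $P_C$. The last sentence follows from Proposition \ref{prop3}, since $\mu<L$ implies $c<1$.
\end{proof}

\subsection{Optimality of the rates}
Both lower bounds are built from a $2\times2$ matrix $M$ and a vector $e\in\R^2$ with
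\begin{equation}\label{Me}
\|e\|=\|Me\|=1,\qquad\ip{e}{Me}=c .
\end{equation}
In case (G), let $M$ be the rotation by the angle $\arccos c$, and let $e=(1,0)$. In case (P), let $M=\operatorname{diag}(\gamma^{-1/2},\gamma^{1/2})$ and $e=(\sqrt\gamma,1)/\sqrt{1+\gamma}$. In both cases $\Lambda M$ satisfies (A3), and in case (P) the operator $\Lambda M=\operatorname{diag}(\mu,L)$ is a gradient.

\begin{theorem}\label{thm3}
Fix $0<\mu\le L$, $l>0$ and one of the cases (G), (P). There are a problem in $\R^2$ satisfying (A1)--(A4), with solution pair $(0,0)$, and a starting point with $x_0\ne0$, for which Algorithm 1 generates
\[
(x_k,y_k)=\delta^k(x_0,y_0)\qquad(k\ge0).
\]
Thus the factor $\delta$ of Theorem \ref{thm1} is attained if $l<c$. The projected solution is not unique if $l=c$, and the iterates are unbounded if $l>c$.
\end{theorem}
\begin{proof}
Take $C=\R^2$ and $A=M$. Put
\[
w=e+Me,\qquad y=(e-Me)/\delta,\qquad z=(y+w)/2,\qquad n=(y-w)/2 .
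\]
Then $R_A(w)=\delta y$. By \eqref{Me}, $y\perp w$ and $\|y\|=(q/\delta)\|w\|$. Hence $\|z\|=\|n\|>0$ and, by \eqref{cubic},
\begin{equation}\label{angle}
\frac{\ip{z}{n}}{\|z\|^2}=\frac{q^2-\delta^2}{q^2+\delta^2}=-\frac l\delta .
\end{equation}
Let $\Phi(x)=\{v:\ip{v}{n}=-l\ip{x}{z}\}$. These are parallel lines, and (A4) holds because $\|z\|=\|n\|$. The pair $(0,0)$ solves the problem.

Start from $x_0=z/\delta$ and $y_0=y=z+n$. By \eqref{angle}, $z\in\Phi(x_0)$, so $z_1=z$. It follows that $x_1=z=\delta x_0$ and $y_1=R_A(w)=\delta y_0$. Since $F$ is linear in this example, the formula for the iterates follows. The remaining claims follow from \eqref{sign}; for $l=c$, the point $(x_0,y_0)$ is fixed by $F$, so $x_0\neq0$ is a projected solution by Proposition \ref{prop2}.
\end{proof}

We now allow arbitrary algorithms. An \emph{$N$-projection method} is a deterministic procedure that is given $C$, $T$, $\mu$, $L$, $l$ and a starting point $u_0$, and may perform any computation with these data. It learns about $\Phi$ only through $N$ successive queries $(x^i,y^i)\in C\times\HH$, each answered by $P_{\Phi(x^i)}(y^i)$. Each query, and the output $\hat u\in\HH$, may depend in any way on the earlier answers. In particular, evaluations and resolvents of $T$ are free, and inner loops, inertial terms and adaptive step sizes are permitted.

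The proof below uses the resisting oracle technique of Nemirovski and Yudin \cite{NY}. The solution has geometrically decaying coordinates, as in the classical lower bound for strongly convex minimization \cite[Section 2.1.4]{Nes}.

\begin{theorem}\label{thm4}
Let $\HH$ be infinite-dimensional and $C=\HH$. Fix $0<\mu\le L$, one of the cases (G), (P), and $0<l<c$. There is a linear operator $T$ satisfying (A3), self-adjoint in case (P), with the following property. For every $N\ge0$ and every $N$-projection method started at $u_0=0$, there is a map $\Phi$ satisfying (A2) and (A4) for which $x^*=z^*\ne0$ and
\[
\|\hat u-z^*\|\ge\rho^N\|u_0-z^*\|,\qquad D(\hat u,z^*)\ge\rho^ND(u_0,z^*).
\]
Consequently, for every $N$,
\begin{equation}\label{minimax}
\min_{N\text{-projection methods}}\ \sup_{C,\,T,\,\Phi,\ u_0\ne z^*}\ \frac{D(\hat u,z^*)}{D(u_0,z^*)}=\rho^N ,
\end{equation}
where the supremum is over all data of the chosen case satisfying (A1)--(A4). Algorithm 2 with output $u_N$ attains the minimum. If the error is measured by $\|\hat u-x^*\|/\|u_0-z^*\|$ instead, the optimal value lies between $\rho^N$ and $\kappa\rho^N$.
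\end{theorem}
\begin{proof}
\emph{Step 1: the operator.} Identify $\HH$ with $\KK\times\KK$, where $\KK$ is an infinite-dimensional Hilbert space. For $h\in\KK$ and $p=(p^1,p^2)\in\R^2$, write $h\otimes p=(p^1h,p^2h)$, so that $\ip{h\otimes p}{h'\otimes p'}=\ip{h}{h'}\ip{p}{p'}$. Let $A$ act on the two components by the matrix $M$, so that $A(h\otimes p)=h\otimes Mp$. Then $T=\Lambda A$ satisfies (A3), and it is self-adjoint in case (P).

Put $a=e+\tau Me$, $b=e-\sigma Me$ and $\nu=\theta(\sigma+\tau)$. From \eqref{Me}, \eqref{par} and \eqref{ids} we obtain
\begin{align*}
\ip{a}{b}&=1+c\tau-\sigma(c+\tau)=0,\\
\rho^2\|a\|^2&=\rho^2(1+c\tau)+\rho^2\tau(c+\tau)=\theta^2\sigma(\sigma+\tau),\\
\|b\|^2&=(1-c\sigma)+\sigma(\sigma-c)=\theta^2\tau(\sigma+\tau).
\end{align*}
Also $\rho^2\ip{e}{a}=\theta^2\sigma^2$ and $\ip{e}{b}=\theta^2\tau^2$. Therefore $a\ne0$ and
\begin{equation}\label{ab}
a\perp b,\qquad\rho^2\|a\|^2+\|b\|^2=\nu^2,\qquad\rho^2\ip{e}{a}-\ip{e}{b}=l\nu .
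\end{equation}

\emph{Step 2: a family of constraint maps.} Given an orthonormal sequence $(h_j)_{j\ge1}$ in $\KK$, define
\[
g_0=\frac{h_1\otimes a}{\|a\|},\qquad g_j=\frac{\rho\,h_{j+1}\otimes a-h_j\otimes b}{\nu},\qquad f_j=h_j\otimes e\qquad(j\ge1).
\]
The sequence $(f_j)_{j\ge1}$ is orthonormal, and by \eqref{ab} so is $(g_j)_{j\ge0}$. Let $V=\{g_j:j\ge0\}^\perp$ and
\[
m(x)=\frac{\ip{e}{a}}{\|a\|}\,g_0+l\sum_{j\ge1}\ip{x}{f_j}\,g_j,\qquad\Phi(x)=m(x)+V .
\]
The values of $\Phi$ are closed affine subspaces, and
\begin{equation}\label{oracle}
P_{\Phi(x)}(y)=y-\sum_{j\ge0}\ip{y}{g_j}\,g_j+m(x).
\end{equation}
By Bessel's inequality $m$ is $l$-Lipschitz, so (A4) holds.

\emph{Step 3: the solution.} Let $z^*=\sum_{j\ge1}\rho^{j-1}f_j$, which converges because $\rho<1$. Then $\ip{z^*}{g_0}=\ip{e}{a}/\|a\|$. For $j\ge1$, \eqref{ab} gives
\[
\ip{z^*}{g_j}=\frac{\rho^{j-1}}{\nu}\big(\rho^2\ip{e}{a}-\ip{e}{b}\big)=l\rho^{j-1}=l\ip{z^*}{f_j}.
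\]
Hence $z^*\in\Phi(z^*)$. Since $a-b=(\sigma+\tau)Me$,
\[
(\sigma+\tau)Az^*=\sum_{j\ge1}\rho^{j-1}h_j\otimes(a-b)=\|a\|\,g_0+\nu\sum_{j\ge1}\rho^{j-1}g_j\in V^\perp .
\]
So $-T(z^*)$ is normal to $\Phi(z^*)$, and $(z^*,z^*)$ is a solution pair. By Theorem \ref{thm1} it is the only one.

\emph{Step 4: choice of the sequence.} We choose the vectors $h_j$ while the method runs. When the $i$th query is made, take a unit vector $h_i$ orthogonal to $h_1,\dots,h_{i-1}$ and to both components of each of $x^1,y^1,\dots,x^i,y^i$. Answer with \eqref{oracle}, keeping only the terms with $j<i$ in that sum and in the sum defining $m$. This answer involves only $h_1,\dots,h_i$.

After the method returns $\hat u$, extend $h_1,\dots,h_N$ to an orthonormal sequence whose further terms are orthogonal to both components of all the query vectors and of $\hat u$. This is possible because these components span a finite-dimensional space. For the resulting sequence, $\ip{x^i}{f_j}=\ip{y^i}{g_j}=0$ whenever $j\ge i$. The omitted terms therefore vanish, and every answer equals $P_{\Phi(x^i)}(y^i)$. Being deterministic, the method returns $\hat u$ when it is run on this $\Phi$.

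\emph{Step 5: the error.} Let $\KK_N$ be the closed span of $\{h_j:j>N\}$, and let $\Pi$ be the orthogonal projection onto $\KK_N\times\KK_N$. Then $\Pi\hat u=0$, and $\Pi$ commutes with $A$. Thus
\[
\|\hat u-z^*\|\ge\|\Pi z^*\|=\rho^N\|z^*\| .
\]
Since $(I+\tau A)z^*=\sum_{j\ge1}\rho^{j-1}h_j\otimes a$, we likewise get
\[
D(\hat u,z^*)\ge\|\Pi(I+\tau A)z^*\|=\rho^N\|(I+\tau A)z^*\|=\rho^ND(0,z^*).
\]
Finally, Algorithm 2 computes $u_N$ and $x_N$ with $N$ queries, so Theorem \ref{thm2} provides the upper bounds in \eqref{minimax} and in the last assertion.
\end{proof}

\subsection{Numerical comparison}
Table \ref{tab} lists rounded values of the worst-case factors, obtained from \eqref{cubic}, \eqref{quartic} and \eqref{par}. The column for \cite{Ram} contains $2q+2l/q$, the smallest factor permitted by \eqref{old}, with $q$ as in case (G). A dash means that \eqref{old} cannot be satisfied. The first two rows use the data of \cite[Example 2]{Ram}. The operator there is symmetric, so case (P) applies to it as well.

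\begin{table}[H]
\centering
\begin{tabular}{c|c|c|c|c|c}
\hline
Case & $\gamma$ & $l$ & Factor in \cite{Ram} & $\delta$ (Algorithm 1) & $\rho$ (Algorithm 2)\\ \hline
(G) & $25/22$ & $1/64$ & $0.629$ & $0.268$ & $0.264$\\
(P) & $25/22$ & $1/64$ & $0.629$ & $0.046$ & $0.043$\\
(G) & $5/4$ & $2/5$ & -- & $0.667$ & $0.653$\\
(G) & $2$ & $1/4$ & -- & $0.798$ & $0.785$\\
(G) & $10$ & $1/20$ & -- & $0.953$ & $0.952$\\ \hline
\end{tabular}
\caption{Guaranteed error reduction per iteration.}\label{tab}
\end{table}

By Theorem \ref{thm4}, the last column cannot be improved. For these data, Algorithm 1 is therefore close to optimal, although only Algorithm 2 reaches the optimum.

\section{Conclusions}
The Douglas--Rachford algorithm of \cite{Ram} converges linearly on the whole range $l<\mu/L$, with no restriction on the condition number, and \eqref{cubic} gives its exact worst-case rate. A second step size and a different update of the parameter lower the rate to $\rho$. This is the best rate that any deterministic method can achieve per projection onto the constraint set, both for general operators and for gradients.

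The lower bound of Theorem \ref{thm4} concerns deterministic methods and guarantees that do not depend on the dimension. It does not address randomized methods or methods designed for a fixed finite dimension.

\section{Appendix}
We prove Proposition \ref{prop3}. From the definition of $\sigma$,
\[
\sigma-1=\frac{(1-c)(1-\tau)}{c+\tau},\qquad \sigma-\tau=\frac{1-\tau^2}{c+\tau},\qquad \sigma-c=\frac{1-c^2}{c+\tau},\qquad 1-c\sigma=\frac{\tau(1-c^2)}{c+\tau}.
\]
In particular $\sigma\ge1>\tau$, and $\theta^2=l^2(c+\tau)^2/(1-\tau^2)^2$. Equation \eqref{quartic} therefore says that $\theta^2\tau=(1-c^2)/(c+\tau)$, which gives the first two identities in \eqref{ids}. Next,
\[
\theta^2\sigma=\frac{l^2(c+\tau)(1+c\tau)}{(1-\tau^2)^2}=\rho^2(c+\tau).
\]
This is the third identity, and multiplying it by $\sigma$ gives the fourth.

Now let $l<c$, so that $\delta<1$ by \eqref{sign}. If $c=1$, then $q=\tau=0$ and $\rho=\delta=l$. Suppose that $c<1$, so that $\tau>0$. We must show that $\rho<\delta$. Since $\rho\ge l$ by \eqref{par}, it suffices to prove $\varphi(\rho)<q^2$.

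Adding the first two identities in \eqref{ids}, and separately the last two, gives
\[
(1-c)(1+\sigma)=\theta^2\tau(1+\tau),\qquad \rho^2(1+c)(1+\tau)=\theta^2\sigma(1+\sigma).
\]
Hence $q^2/\rho^2=Y/X$, where $X=\sigma(1+\sigma)^2$ and $Y=\tau(1+\tau)^2<X$. With $r=l/\rho$, the inequality $\varphi(\rho)<q^2$ becomes $(1-r)/(1+r)<Y/X$. This is the same as $r>(X-Y)/(X+Y)$, or
\begin{equation}\label{goal}
1-r^2<\frac{4XY}{(X+Y)^2}.
\end{equation}

By the first identity in \eqref{ids},
\[
c-l=\sigma-\theta^2\tau-\theta(\sigma-\tau)=(1-\theta)(\sigma+\theta\tau),
\]
so $\theta<1$. The definition of $\sigma$ gives $1-\sigma\tau=c(\sigma-\tau)>0$. Consequently
\[
\varepsilon:=1-(\sigma^2-\sigma\tau+\tau^2)=(\sigma-\tau)(c-\sigma+\tau)=(\sigma-\tau)\,\tau\,(1-\theta^2)\in(0,1).
\]
We have $r^2=(1-\tau^2)^2/(1+c\tau)=(1-\tau^2)(\sigma-\tau)/\sigma$. Using $\sigma\ge1$, we get
\[
1-r^2=\frac\tau\sigma\,(1+\sigma\tau-\tau^2)=\frac\tau\sigma\,(\sigma^2+\varepsilon)\le\sigma\tau(1+\varepsilon).
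\]
On the other hand, since $\sigma\tau<1$,
\[
X+Y=2(1+\sigma)(1+\tau)-\varepsilon(2+\sigma+\tau)\le(2-\varepsilon)(1+\sigma)(1+\tau).
\]
Thus $4XY/(X+Y)^2\ge\sigma\tau(1-\varepsilon/2)^{-2}>\sigma\tau(1+\varepsilon)$, and \eqref{goal} follows. \qed

\end{document}
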